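# Pattern Avoidance for Transcendental Powers of n! using Regular Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-regular word has $r$ copies of each letter in $[n]$. We study the number of such words that avoid a finite set of patterns. For every $r\ge2$, some finite set gives $(n!)^\alpha e^{O(n)}$ words with the transcendental exponent $\alpha=r\log r/\log(r+1)$. For $r=2$ this exponent is $\log_34$. Every rational $\alpha\ge1$ also comes from a finite set, for some $r$ depending on $\alpha$. Finally, for one fixed large $r$, it is undecidable whether two finite sets give the same exponent.

## 1 Introduction

A word *contains* a pattern if one of its subsequences has the same relative order as the pattern, equalities included. Let $\mathrm{Av}^r_n(B)$ be the set of $r$-regular words over $[n]$ that contain no pattern from $B$.

Williams (2023) showed that $\mathrm{Av}_n^r(123,112)$ is counted by the $(r+1)$-Catalan numbers. He then surveyed all sets of patterns on the permutations of $123$, $112$ and $122$ by computer. Some gave exponential sequences and others gave factorial ones. We take up the coarsest version of the question behind that survey: which powers of $n!$ can a finite set of patterns produce?

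**Definition.** The set $B$ has *exponent* $\alpha$ in $r$-regular words if $|\mathrm{Av}^r_n(B)|=(n!)^{\alpha+o(1)}$.

For example, $\{123,112\}$ has exponent $0$, the Stirling pattern $121$ has exponent $1$, and the empty set has exponent $r$. Below, $e^{O(n)}$ denotes a factor between $c^{-n}$ and $c^n$ for some constant $c$.

**Theorem 1.** For every $r\ge2$ there is a finite set $B$ such that
$$|\mathrm{Av}^r_n(B)|=(n!)^{\alpha}e^{O(n)},\qquad \alpha=\frac{r\log r}{\log(r+1)}.$$

Since $r$ and $r+1$ are coprime, $\alpha$ is irrational. It is therefore transcendental by the Gelfond–Schneider theorem.

**Theorem 2.** For every rational $\alpha\ge1$ there are an integer $r$ and a finite set $B$ such that $|\mathrm{Av}^r_n(B)|=(n!)^\alpha e^{O(n)}$.

**Theorem 3.** There is a fixed $r$ for which no algorithm decides whether two finite sets of patterns have the same exponent in $r$-regular words. This holds even when both exponents are promised to exist.

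The proofs give the same statements for finitely based classes of $(r+1)$-dimensional permutations. Our sets $B$ are very large, and we do not try to minimize them.

### 1.1 Earlier Pattern Avoidance Results

Exact enumerations for regular words include those of Kuba and Panholzer (2012), Defant and Kravitz (2020), and Downing et al. (2025). When $r=1$, every nonempty $B$ gives at most exponential growth, by Marcus and Tardos (2004). The same holds for all $r$ if some pattern in $B$ has no repeated letter; see Bruner (2011).

The closest results concern $r$-tuples of permutations. Avoiding one $r$-tuple of length at least two gives exponent $r-1/r$. See Cibulka and Kynčl (2016) and Gunby and Pálvölgyi (2017); the lower bound goes back to Brightwell (1992). Gunby and Pálvölgyi also show that only rational exponents arise for set partition patterns, and Anastos et al. (2023) find rational exponents for ordered hypergraph matchings. Theorem 1 shows that rationality already fails for pairs of permutations with finitely many restrictions.

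Garrabrant and Pak (2016) proved an undecidability result about the parities of pattern avoidance counts. Theorem 3 instead concerns their leading order of growth.

Our plan for Theorem 1 is to force a recursive construction by finitely many restrictions and a stability argument. Pikhurko (2014) used such a plan for Turán densities. Other borrowed ideas are credited where they appear.

### 1.2 Outline

Section 2 sets up the counting. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively. Section 6 has additional observations.

## 2 General Approach

A *$d$-permutation* is a finite set of points with $d$ linear orders, taken up to isomorphism. Its subsets are again $d$-permutations. A class of structures is *$K$-local* if a structure belongs to it exactly when all its subsets with at most $K$ points do.

A *block word* is a concatenation $\sigma_1\cdots\sigma_r$ of $r$ permutations of $[n]$. Block words correspond bijectively to $(r+1)$-permutations. The points are the letters, order $i\le r$ is the left-to-right order in $\sigma_i$, and order $r+1$ is the order by value.

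**Lemma 4.** If $\mathcal C$ is a $K$-local class of $(r+1)$-permutations, with $K\geq 2$, then there is a finite $B$ such that $\mathrm{Av}^r_n(B)$ is in bijection with the $n$-point members of $\mathcal C$.

*Proof.* An $r$-regular word is a block word exactly when its restriction to every two letters is one. Let $B$ consist of the $r$-regular words on at most $K$ letters that are not block words of members of $\mathcal C$. An occurrence of such a pattern uses all copies of its letters, so avoiding $B$ is the required local condition. ∎

We build large structures by shuffling smaller ones. Take ordered parts of sizes $n_v$ ($v\in V$) with sum $n$, and let $\xi$ equal $v$ with probability $n_v/n$. Write $H$ for entropy, with natural logarithms. Then
$$nH(\xi)=n\log n-\sum_v n_v\log n_v. \tag{1}$$
For a function $X$ on $V$, abbreviate $X(\xi)$ to $X$. By the standard multinomial estimates, the number of ways to shuffle together the parts within each level set of $X$ lies between
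$$(n+1)^{-|V|}e^{nH(\xi\mid X)}\quad\text{and}\quad e^{nH(\xi\mid X)}. \tag{2}$$

**Lemma 5.** Let $0<c<1$. Suppose that every large $n$ has a partition into parts $n_i\le(1-c)n$ with $f(n)\le\sum_i f(n_i)+O(\log n)$. Then $f(n)\le O(n)$.

*Proof.* Iterate until all parts are bounded. In the resulting tree, the nodes with size in $[x,x/(1-c))$ are disjoint, so there are at most $n/x$ of them. Sum $O((n/x)\log x)$ over a geometric sequence of values $x$. ∎

## 3 Case ①: Transcendental Exponents

Throughout this section
$$d=r+1,\qquad \alpha=\frac{r\log r}{\log d},\qquad \eta=\alpha-(r-1).$$
We have $0<\eta<1$, since $(1+1/r)^{r-1}<r$.

### 3.1 Splits

A *split* of a $d$-permutation $P$ is a partition $(P_1,\dots,P_d)$, with empty parts allowed, such that $P_i$ lies above $P\setminus P_i$ in order $i$ for every $i$. It is *proper* if at least two parts are nonempty.

For example, the block word $526431\;163524$ has the split $(\{1,3\},\{2,4\},\{5,6\})$. These parts are the end of the first block, the end of the second block, and the largest values.

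Let $\mathcal S_K$ be the $K$-local class in which every subset with between $2$ and $K$ points has a proper split. By Lemma 4, it suffices to find $K$ such that $\mathcal S_K$ has $n^{\alpha n}e^{O(n)}$ members on $n$ points.

Given the parts of a split, we recover $P$ by shuffling, in each order $i$, the $r$ parts other than $P_i$. Let $\mathrm{Sh}(n_1,\dots,n_d)$ be the number of choices. If all parts lie in $\mathcal S_K$, then so does $P$. For parts as equal as possible, (2) gives
$$\mathrm{Sh}\ge n^{-O(1)}r^{rn}=n^{-O(1)}d^{\alpha n}.$$
Apply Lemma 5 to $\alpha n\log n$ minus the logarithm of the count. This proves the lower bound for every $K$.

The upper bound is harder, because the definition supplies no split of a large member of $\mathcal S_K$. We will find one after deleting some points, and then bound the cost of putting them back.

### 3.2 Two Counting Estimates

For a probability vector $p$ on $[d]$, let $\xi$ have distribution $p$ and put
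$$\Psi(p)=\alpha H(\xi)-\sum_{i=1}^dH(\xi\mid \mathbf 1_{\xi=i}).$$
By (1) and (2), if $n=\sum n_i$ then
$$\mathrm{Sh}(n_1,\dots,n_d)\prod_i n_i^{\alpha n_i}\le n^{\alpha n}e^{-n\Psi(n_1/n,\dots,n_d/n)}. \tag{3}$$

The next inequality is an entropy form of one by Kane and Tao (2017); see also Bristiel and Caputo (2024). We include a proof because we need the equality cases.

**Lemma 6.** We have $\Psi\ge0$, with equality exactly at the point masses and at the uniform distribution.

*Proof.* Put $\beta=1-\eta$. Then $\Psi(p)=\sum_i\varphi(p_i)$, where
$$\varphi(x)=\beta x\log x-(1-x)\log(1-x).$$
The listed distributions give zero. Consider a minimizer that is not a point mass. It has no zero coordinate, since $\varphi'(0^+)=-\infty$. Hence all the $\varphi'(p_i)$ are equal.

As $\varphi'$ is strictly concave, the coordinates take at most two values. If there are two, then $\varphi''<0$ at the larger, so the larger occurs only once. Thus, up to order, $p=(x,\dots,x,1-rx)$ with $0<x\le1/d$.

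The function $g(x)=r\varphi(x)+\varphi(1-rx)$ satisfies $g(0)=g(1/d)=g'(1/d)=0$ and
$$g''(x)=r\,\frac{(r-\beta)x-(1-\beta)}{x(1-x)(1-rx)}.$$
These boundary values rule out strict concavity on all of $[0,1/d]$. So on this interval $g$ is first strictly concave and then strictly convex. It is positive on the convex part except at $1/d$, and hence on the concave part except at $0$. The minimizer therefore has $x=1/d$. ∎

**Lemma 7.** In each order, fix a *window* consisting of at most $w$ ranks from $[n]$. Fix $d$-permutations $O$ and $Q$ of sizes $m$ and $n-m$. Let $A$ count the ways to merge them so that every point of $O$ lies in the window in at least two orders. Then, with $C=d^2(2e)^d$,
$$A\cdot\frac{m^{\alpha m}(n-m)^{\alpha(n-m)}}{n^{\alpha n}}\le I(m,w):=\Big(C\,(w/m)^2(m/n)^\eta\Big)^m,$$
where $I(0,w)=1$.

*Proof.* Assign two such orders to each point of $O$, in at most $d^{2m}$ ways. If $k_i$ points are assigned order $i$, then the number of choices for the ranks of $O$ in that order is at most
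$$\binom w{k_i}\binom n{m-k_i}\le w^{k_i}n^{m-k_i}(2e/m)^m.$$
Since $\sum k_i=2m$, we get $A\le(Cw^2n^{d-2}/m^d)^m$. The remaining factor is at most $(m/n)^{\alpha m}$, and $\alpha=d-2+\eta$. ∎

### 3.3 Three Types

Choose constants in the following order.

- Take $0<\varepsilon\le1/(56d^4)$ with $32C(7d\varepsilon)^\eta\le1$.
- Let $\gamma$ be the minimum of $\Psi$ subject to $\max p_i\le1-\varepsilon/2$ and $\max|p_i-1/d|\ge\varepsilon/2$. By Lemma 6, $\gamma>0$.
- Take $0<\mu\le\varepsilon/10$ with $(C/x^2)^x\le e^{\gamma/4}$ for all $0<x\le2\mu$.
- Take $\lambda>1$ with $\lambda^{d^2+1}\le\min(2^\mu,e^{\gamma/4})$.
- Take an integer $L\ge2$ with $2C\,2^{-\eta(L-1)}\le(\log\lambda)^2$.
- Put $M=\lceil2d/\mu\rceil$ and $K=M^d+2(5d)^{L+1}$.

Let $P\in\mathcal S_K$ have $n$ points, with $n$ large. We distinguish three types.

**Type I.** There is a subset $O$ with $\mu n\le|O|\le\varepsilon n$ such that each point of $O$ is among the highest $2|O|$ or lowest $2|O|$ points in at least two orders.

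**Type II.** After deleting at most $2\mu n$ points, there is a split whose parts have size at most $(1-\varepsilon)n$, and in which some part size differs from $n/d$ by more than $\varepsilon n$.

**Type III.** Neither of these holds.

Until Section 3.6, assume that $P$ has Type III.

Cut each order into $M$ nearly equal intervals, called *slabs*. Each slab has at most $\mu n/d$ points. A *cell* is an intersection of $d$ slabs, one from each order. Choose one *representative* from each nonempty cell.

A *sample* is a subset $T$ of at most $K$ points that contains all the representatives, together with a tree obtained by taking proper splits of $T$ repeatedly, down to single points. Such a tree exists for every such $T$. The *weight* of a node is the number of points of $P$ whose representatives lie in that node.

A point is *exterior* to a set if it lies above the whole set in one order and below the whole set in another. Every point of $T$ outside a node is exterior to that node, as the split that separates them shows.

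The *main node* $N$ of a sample is its lowest node of weight greater than $(1-\mu)n$. It is not a leaf. Write $(N_1,\dots,N_d)$ for its split.

**Lemma 8.** Every sample has disjoint sets $Q_1,\dots,Q_d\subseteq P$ that cover all but at most $2\mu n$ points, such that $\big||Q_i|-n/d\big|\le\varepsilon n$ and the representatives of the points of $Q_i$ lie in $N_i$.

*Proof.* Each $N_i$ has weight at most $(1-\mu)n$. Suppose that one has weight at least $(1-\varepsilon)n$, and let $O$ be the set of points represented outside it. The representative of any $p\in O$ is exterior to $N_i$. So in some order, every point above $p$ lies in $O$ or in the slab of $p$. In another order the same holds for the points below $p$. Then $P$ has Type I. Hence every $N_i$ has weight less than $(1-\varepsilon)n$.

Delete the points represented outside $N$. For each nonempty $N_i$, also delete the slab of order $i$ that contains the lowest point of $N_i$ in that order. This deletes at most $2\mu n$ points. Let $Q_i$ be the set of remaining points represented in $N_i$. In order $i$, the deleted slab separates $Q_i$ from the other parts, so the $Q_i$ form a split. Their sizes are as claimed, because $P$ does not have Type II. ∎

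### 3.4 Settled Points

A point $p$ is *settled in part $i$* with *witness* $S\ni p$ if $p\in N_i$ for every sample containing $S$. For $0\le j\le L+1$, let $G_j^i$ be the set of points settled in part $i$ with a witness of size at most $(5d)^j$. Put
$$G_j=\bigcup_iG_j^i,\qquad m_j=n-|G_j|.$$
These sets increase with $j$. Any two witnesses fit into one sample, so $(G_j^1,\dots,G_j^d)$ is a split of $G_j$.

**Lemma 9.** We have $m_0\le7d\varepsilon n$, and every $G_j^i$ has between $3n/(4d)$ and $5n/(4d)$ points.

*Proof.* Call $p$ *ordinary* if, in every order, its rank differs from $0$ and $n$ by more than $\varepsilon n$, and from $(1-1/d)n$ by more than $2\varepsilon n$. At most $7d\varepsilon n$ points are not ordinary.

Take a sample containing an ordinary point $p$, and apply Lemma 8. In each order, $\bigcup Q_i$ meets a slab above that of $p$ and a slab below it. So $p$ lies between two points of $N$ in every order, and hence $p\in N$.

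If the rank of $p$ in order $i$ exceeds $(1-1/d+2\varepsilon)n$, then $Q_i$ meets a lower slab. Thus $p$ is above a point of $N_i$, and $p\in N_i$. If the rank is less than $(1-1/d-2\varepsilon)n$, then some $Q_k$ with $k\neq i$ meets a higher slab, and $p\notin N_i$.

So $p$ is settled with witness $\{p\}$. It follows that every $G_j^i$ has at least $(1/d-8d\varepsilon)n$ points, and hence at most $(1/d+8d^2\varepsilon)n$. The choice of $\varepsilon$ finishes the proof. ∎

The *$i$th cut* of $G_j$ is the gap in order $i$ between $G_j\setminus G_j^i$ and $G_j^i$.

**Lemma 10.** Let $j\le L$ and $p\notin G_{j+1}$.

(a) Either $p$ is exterior to $G_j$, or $p$ lies in at least two cuts of $G_j$ and above none.

(b) If $p\in G^i_{L+1}$, then $p$ is exterior to $G_j^i$.

*Proof.* (a) Suppose that $p$ is not exterior to $G_j$. In each order, take the highest and lowest points of $G_j$ and the two points of $G_j$ that bound the cut. Let $S$ consist of $p$ and the witnesses of these at most $4d$ points. Then $|S|\le(5d)^{j+1}$.

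In any sample containing $S$, the point $p$ is not exterior to $N$, so $p\in N$. If $p$ is above the $i$th cut, then $p\in N_i$. If it is below that cut, then $p\notin N_i$. Hence $S$ would be a witness for $p$ if $p$ were above some cut, or in at most one cut.

(b) This is clear if $p$ is exterior to $G_j$. Otherwise $p$ is not above the $i$th cut, so it is below all of $G_j^i$ in order $i$. It also lies in some cut $k\ne i$, so it is above all of $G_j^i$ in order $k$. ∎

Choose $j\in\{2,\dots,L\}$ with $m_j\le2m_{j+1}$. If there is no such $j$, take $j=L$. Set
$$P_i=G^i_{j+1},\qquad O=P\setminus G_{j+1},\qquad m=m_{j+1},\qquad w=m_j.$$
Then
$$w\le2m\quad\text{or}\quad m\le2^{1-L}n. \tag{4}$$

In each order, take as window the ranks below $G_j$, in its cut, or above $G_j$. The window consists of three intervals and has at most $w$ ranks. By Lemma 10(a), each point of $O$ lies in the window in at least two orders.

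### 3.5 Paying for the Deleted Points

Reinserting $O$ can be costly when $w$ is much larger than $m$. In that case, however, the parts $P_i$ must begin in an unusual way. Two statistics record this.

In a $d$-permutation $Q$, call a point *$k$-high* if it is among the top $|Q|/(2d)$ points in order $k$. Call it *very high* if it is among the top $|Q|/(4d^2)$ points in some order.

- Let $s(Q)$ be the sum, over ordered pairs $i\ne k$, of the length of the longest initial segment of order $i$ made of $k$-high points.
- Let $t(Q)$ be the sum, over $i$, of the length of the longest initial segment of order $i$ made of very high points.

Put $u=s+t$, so that $0\le u(Q)\le d^2|Q|$. Also let $R$ be the sum, over the $d$ orders, of the length of the longest initial segment of $P\setminus O$ that lies within one part.

**Lemma 11.** $u(P)\le(d^2+1)m-w+R+\sum_iu(P_i)$.

*Proof.* It suffices to prove that
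$$s(P)\le d(d-1)m+R,\qquad t(P)\le dm+\sum_k s(P_k),\qquad w-m\le\sum_kt(P_k).$$

By Lemma 9, every $k$-high point of $P$ outside $O$ belongs to $P_k$. So a segment counted by $s(P)$ becomes an initial segment within $P_k$ when $O$ is deleted. For each order, at most one $k$ leaves a nonempty segment. This proves the first inequality.

An initial segment of order $i$ made of very high points has at most $n/(4d)$ points, so it contains no $i$-high point. Each of its points outside $O$ therefore lies in some $P_k$ with $k\ne i$. Such a point is $k$-high in $P_k$, because $n/(4d^2)\le|P_k|/(2d)$. The segment meets each $P_k$ in an initial segment. This proves the second inequality.

By Lemma 10(b), every point of $P_k\setminus G_2$ lies below all of $G_1^k$ in some order $i$. The points of $P_k$ below all of $G_1^k$ in order $i$ form an initial segment of $P_k$ that misses $G_1$. By Lemma 10(b) again, each of them lies above all of $G_0^k$ in some order. Since $m_0\le7d\varepsilon n\le|P_k|/(4d^2)$, each is very high in $P_k$. Therefore $t(P_k)\ge|P_k\setminus G_2|$. Summing gives $\sum_kt(P_k)\ge m_2-m\ge w-m$. ∎

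### 3.6 Proof of Theorem 1

Put $z(0)=1$ and
$$z(n)=n^{-\alpha n}\sum_{P\in\mathcal S_K,\ |P|=n}\lambda^{u(P)}.$$
In each type, $P$ is determined by the deleted set, the remaining parts, and the way they are merged. All of these pieces belong to $\mathcal S_K$. There are $n^{O(1)}$ choices for their sizes, the windows and $w$. Fix one such choice, with $m$ deleted points.

*Type I.* By Lemma 7, the contribution to $z(n)$ is at most $z(m)z(n-m)$ times
$$\lambda^{d^2n}I(m,4m)\le\lambda^{d^2n}2^{-\mu n}\le1.$$

*Type II.* The proportions $n_i/(n-m)$ satisfy the conditions that define $\gamma$. By (3) and Lemma 7, the contribution is at most $z(m)\prod z(n_i)$ times
$$\lambda^{d^2n}e^{-\gamma(n-m)}I(m,n)\le e^{\gamma n/4}e^{-\gamma n/2}e^{\gamma n/4}=1.$$

*Type III.* By Lemma 9, each part makes up at most $5/8$ of any shuffle that involves it. So a uniformly random shuffle begins with $k$ points from one part with probability at most $r(5/8)^k$. The $d$ shuffles are independent and $\lambda<8/5$, so the average of $\lambda^R$ is $O(1)$.

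By (3) and Lemmas 6, 7 and 11, the contribution is at most $O(1)\,z(m)\prod z(n_i)$ times
$$F=\lambda^{(d^2+1)m-w}I(m,w).$$
If $m=0$ then $F\le1$. Otherwise
$$F\le\lambda^{-w}\Big(2C(w/m)^2(m/n)^\eta\Big)^m.$$
In the first case of (4), the bracket is at most $8C(7d\varepsilon)^\eta\le1$. In the second case it is at most $x^2$, where $x=(w/m)\log\lambda$. As $x^2\le e^x$ for $x\geq0$, we get $F\le\lambda^{-w}e^{xm}=1$. So $F\le1$ in every case.

We have shown that $z(n)\le n^{O(1)}\max\prod z(n_i)$, where the maximum is over partitions of $n$ into at most $d+1$ parts, each of size at most $(1-\mu)n$. Lemma 5 gives $\log z(n)\le O(n)$. Since $\lambda^{u(P)}\ge1$, the upper bound follows. ∎

## 4 Case ②: Rational Exponents

When $r$ may be large, extra blocks can record the recursive structure. This leads to a general construction, which we use again in Section 5.

### 4.1 Templates

Fix a finite set of labels and integers $m\le t$. A *template* is a finite set with a linear *base order*, a label on each point, and integer-valued functions $X_1,\dots,X_t$. On each label class, each function must be constant or strictly increasing. Only the comparisons between values of the same function are part of the structure. We call $X_1,\dots,X_m$ *active*.

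For a family $\mathcal T$ containing a template with at least two points, define
$$\kappa(\mathcal T)=\sup\frac{\sum_{i=1}^mH(\xi\mid X_i)}{H(\xi)},$$
where $\xi$ ranges over the nonconstant random points of templates in $\mathcal T$.

**Proposition 12.** If $\mathcal T$ is $k$-local, then some finite set $B$ has exponent $\kappa(\mathcal T)$ in $r$-regular words. Here $r$ depends only on $m$, $t$ and the number of labels. The set $B$ can be computed from $k$ and the members of $\mathcal T$ with at most $k$ points. If the supremum is attained, then $|\mathrm{Av}_n^r(B)|=(n!)^{\kappa(\mathcal T)}e^{O(n)}$.

We may assume that $k\ge3$. To encode a template, first add two functions for each label $c$. One is the indicator of $c$. The other is $0$ on the points labelled $c$, and is the rank in the base order elsewhere. Now replace every function by two linear orders, breaking its ties by the base order in one and by the reverse order in the other. Together with the base order, this gives a $d$-permutation for a fixed $d$.

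The *signature* $\mathrm{sg}(p,q)\in\{+,-\}^d$ lists how $p$ compares with $q$ in each order. It determines the two-point template on $p$ and $q$, labels included, and conversely. Consistency of labels and the template axioms can be checked on triples. So the class $\mathcal D$ of encodings of $\mathcal T$ is $k$-local.

### 4.2 Inflations and Chains

An *interval* of a $d$-permutation is a set that is an interval in every order. Equivalently, each outside point has the same signature with all its points. To *inflate* a $d$-permutation is to replace each point by a nonempty interval. Let $\langle\mathcal D\rangle$ be the class built from single points by repeatedly inflating members of $\mathcal D$. It is closed under subsets, and under inflating one member by others.

A *chain* is a sequence of distinct points $p_1,p_2,\dots$ in which each $p_j$ with $j\ge3$ has one signature with all of $p_1,\dots,p_{j-2}$ and a different signature with $p_{j-1}$. An interval containing $p_i$ and $p_j$, with $i<j$, contains every point after $p_j$.

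Chains adapt the pin sequences of Brignall, Huczynska and Vatter (2008) and the chains of Chudnovsky et al. (2016). Brignall (2007) used pin sequences to obtain finite bases in a similar way.

**Lemma 13.** No member of $\langle\mathcal D\rangle$ contains a chain of $12$ points.

*Proof.* First suppose that a member of $\mathcal D$ contains a chain of six points. Then $p_1,\dots,p_4$ share a label, so every order restricts on them to the base order or its reverse. Now $p_3$ is between $p_1$ and $p_2$, while $p_4$ is not. So $p_4$ has the same signature with all three, a contradiction.

Next suppose that a chain $p_1,\dots,p_{12}$ belongs to $\langle\mathcal D\rangle$. Write it as an inflation of a member of $\mathcal D$, with at least two parts. Two of the first six points share a part. That part contains $p_6,\dots,p_{12}$, and so it omits some $p_a$ with $a\le5$. Hence $\mathrm{sg}(p_j,p_a)$ has the same value $\rho$ for all $j\ge7$. For these $j$ we get $\mathrm{sg}(p_j,p_i)=\rho$ when $i\le j-2$, while $\mathrm{sg}(p_j,p_{j-1})\ne\rho$.

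The same argument applied to the chain $p_6,\dots,p_{12}$ gives a proper interval of it containing $p_{11}$ and $p_{12}$. But an interval containing $p_j$ and $p_{j+1}$, with $j\ge7$, also contains $p_{j-1}$. So this interval is not proper. ∎

**Lemma 14.** The class $\langle\mathcal D\rangle$ is $12k^3$-local.

*Proof.* Suppose that $P$ is a minimal nonmember with more than $12k^3$ points. It has no proper interval with two or more points, since otherwise it would be an inflation of one member by others. By Lemma 13, its chains have fewer than $12$ points.

Fix distinct points $p,q$, and consider the set of all points on chains that begin with $p,q$. An outside point has a constant signature along every such chain. Otherwise we could cut the chain at the first change and append that point. So the set is an interval, and it equals $P$.

Since $P\notin\mathcal D$, some $k$-point subset $S$ is not in $\mathcal D$. For each ordered triple $p,q,x$ of distinct points of $S$, take a chain that begins with $p,q$ and ends at $x$. The union $U$ of these chains is smaller than $P$, so $U\in\langle\mathcal D\rangle$.

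Any interval of $U$ containing two points of $S$ contains all of $S$. So in an inflation tree for $U$, the lowest node containing $S$ has the points of $S$ in distinct children. This gives $S\in\mathcal D$, a contradiction. ∎

*Proof of Proposition 12.* Add $m$ further orders to the members of $\langle\mathcal D\rangle$. Require the $i$th new order to agree with the two orders that encode $X_i$, on every pair where those two agree. This is a condition on pairs, so Lemmas 14 and 4 produce a finite set $B$, and they do so effectively.

In an inflation of a template, the $i$th new order is given by its restrictions to the parts and an arbitrary shuffle of the parts in each level set of $X_i$. By (1) and (2), a node of size $n'$ with children of sizes $n_v$ allows at most
$$\exp\Big(\kappa\big(n'\log n'-\textstyle\sum_v n_v\log n_v\big)\Big)$$
choices of shuffles. Over a whole inflation tree, this product telescopes to $n^{\kappa n}$.

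There are at most exponentially many templates of each size. Indeed, each function is determined by its sequence of labels in sorted order and the ties between neighbours. An inflation tree with $n$ leaves has fewer than $2n$ nodes, so there are also at most exponentially many trees. The count is therefore at most $n^{\kappa n}e^{O(n)}$.

Conversely, fix a template and a nonconstant random point of it, whose ratio in the definition of $\kappa$ is $\rho$. Inflate its support, with part sizes within $1$ of $n\Pr(\xi=v)$. By (1), (2) and Lemma 5, the count is at least $n^{\rho n}e^{O(n)}$. Now let $\rho$ approach $\kappa$, or equal it when possible. ∎

### 4.3 Proof of Theorem 2

Write $\alpha=m/k$ with $m\ge k\ge1$, and choose a prime $p\ge m$. Any $k$ of the vectors $v_i=(1,i,\dots,i^{k-1})$, for $1\le i\le m$, form a basis of $\mathbb F_p^k$.

Make $\mathbb F_p^k$ a template, with any base order and a different label on each point. Let the level sets of $X_i$ be the lines in direction $v_i$. The subtemplates form a finite family, which is therefore local.

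Use any $k$ of the $v_i$ as coordinate axes. For these $i$, the quantity $H(\xi\mid X_i)$ is the entropy of one coordinate given all the others. By the chain rule these $k$ quantities sum to at most $H(\xi)$, which is Han's inequality. Averaging over all choices of axes gives
$$\sum_{i=1}^mH(\xi\mid X_i)\le\frac mk H(\xi).$$
Equality holds when $\xi$ is uniform, so Proposition 12 applies. ∎

## 5 Case ③: Undecidable Exponents

### 5.1 Brooms

Let $G$ be a forest with a proper two-colouring $Z$, and let $\xi$ be a random vertex with distribution $p$. Put
$$E(\xi)=\sum_{uv\in G}\Big(p_u\log\frac{p_u+p_v}{p_u}+p_v\log\frac{p_u+p_v}{p_v}\Big),\qquad \theta(G)=\sup_{\xi}\frac{E(\xi)-H(Z)}{H(\xi)},$$
with the supremum over nonconstant $\xi$. Suppose that the edges are partitioned into matchings, and that $X_i$ ties exactly the pairs in the $i$th matching. Then $E(\xi)=\sum_iH(\xi\mid X_i)$.

The *broom* $F_\ell$ is a path with $\ell\ge1$ vertices, together with $65$ further leaves attached to its first vertex. Write $\theta_\ell=\theta(F_\ell)$.

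**Lemma 15.** Every path has $\theta\le1/2$, and $1/2<\theta_1<\theta_2<\cdots<1$.

*Proof.* Partition the edges of a path into two matchings, with functions $X$ and $Y$. Any two of $X,Y,Z$ determine the vertex, so their two conditional entropies sum to at most $H(\xi)$. Adding the three inequalities gives $E+H(\xi\mid Z)\le\frac32H(\xi)$. This says that $\theta\le1/2$.

On $F_1$, give the centre probability $1/2$ and each leaf probability $1/130$. Then $E\ge\frac12\log65$, $H(Z)=\log2$ and $H(\xi)=\log2+\frac12\log65$. So $\theta_\ell\ge\theta_1>1/2$.

Fix $\ell$, and suppose that $p_v=1-\delta$ with $\delta\to0$. Then
$$E\le\sum_{u:\,Z(u)\ne Z(v)}p_u\log(1/p_u)+O(\delta)\le H(Z)+O(\delta),$$
while $H(\xi)\ge\delta\log(1/\delta)$. So the ratio has upper limit at most $0$ near the point masses, and $\theta_\ell$ is attained by some $\xi$. This $\xi$ has $E>0$, so both colours have positive probability.

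Encode a vertex by the side of each edge on which it lies. Then $E$ is the sum of the entropies of each coordinate given the others, so $E\le H(\xi)$. As $H(Z)>0$, we get $\theta_\ell<1$.

Some vertex of $F_{\ell+1}$ lies outside the support of $\xi$ and is adjacent to it. Give that vertex probability $\delta$, and scale the other probabilities by $1-\delta$. Then:

- $E$ increases by at least $\delta\log(1/\delta)-O(\delta)$;
- $H(\xi)$ increases by $\delta\log(1/\delta)+O(\delta)$;
- $H(Z)$ changes by $O(\delta)$.

Since $\theta_\ell<1$, the quantity $E-H(Z)-\theta_\ell H(\xi)$ becomes positive for small $\delta$. Hence $\theta_{\ell+1}>\theta_\ell$. ∎

### 5.2 Computing Along the Handle

Fix a Turing machine whose halting problem on input $x$ is undecidable. Write its configurations as words, and let a halting configuration be its own successor. A finite-state transducer turns $c\#$ into $c'\#$, where $c'$ is the successor of $c$, and then returns to its initial state. Add a padding symbol, which does not change the transducer's state. Pad the outputs so that every symbol read produces exactly $b$ symbols, for a fixed $b\ge2$.

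Give each position $n\ge2$ the *parent* $\pi(n)=\lceil(n-1)/b\rceil$, so that every position has $b$ consecutive children. Given $x$, choose a large $j$ and put $N=bj+1$. Fill positions $1,\dots,N$ with padding followed by $c_0\#$, where the initial configuration $c_0$ lies after position $j$.

Run the transducer from position $j+1$, writing the output of each position on its children. Apart from padding, the resulting infinite word is $c_0\#c_1\#\cdots$. It shows the halting state exactly when the machine halts on $x$.

Give position $1$ the label $s_1=\textit{start}$. For $n\ge2$, let the label $s_n$ record:

- the symbol at $n$, and the place of $n$ among its siblings;
- the parity of $n$, and the parity of its depth in the parent tree;
- if $n>N$, the transition that wrote the symbol, in which case we call the label *computed*.

There is a function $f$ such that $s_{n+1}=f(s_n,s_{\pi(n+1)})$ for all $n>N$. Neither $f$ nor the finite set of possible labels depends on $x$. Add $65$ *leaf* labels. Colour each label by the parity of its position, with *start* odd and the leaves even.

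We now define a family $\mathcal T_x$ of templates. Its functions are the colour $Z$ and, for each ordered pair of distinct labels $c,c'$, two functions $S_{cc'}$ and $R_{cc'}$. These two are strictly increasing on every label class, and may only tie a point labelled $c$ to a point labelled $c'$. The active functions are $Z$ and all the $S_{cc'}$.

For $p$ labelled $c$ and $q$ labelled $c'$, write $p\to q$ if $S_{cc'}$ ties them, and $p\Rightarrow q$ if $R_{cc'}$ ties them. We impose four conditions.

1. If $p\to q$, then $p$ precedes $q$ in the base order and their colours differ. Also $q$ is not a leaf, and $p$ is a leaf exactly when $q$ is a start point. Under $\to$, every point has at most one successor, and every point other than a start point has at most one predecessor.
2. No label shows the halting state. A $\to$-path with $h\le N+1$ points that begins at a start point has labels $s_1,\dots,s_h$.
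3. If $p$ is a start point and $p\to q$, then $p\Rightarrow q$. Suppose that $p\Rightarrow q\to q'$. If $q$ is not labelled as a last sibling, then $p\Rightarrow q'$. If it is so labelled and $p\to p'$, then $p'\Rightarrow q'$.
4. If $q\to q'$, $p\Rightarrow q'$, and the label of $q$ is computed, then the label of $q'$ is $f$ applied to the labels of $q$ and $p$.

These conditions make $\mathcal T_x$ a $\max(N+1,4)$-local family, and they can be checked from $x$.

### 5.3 Proof of Theorem 3

Let $\ell(x)$ be the largest $\ell$ such that none of $s_1,\dots,s_\ell$ shows the halting state. Put $\ell(x)=\infty$ if the machine does not halt, and let $\theta_\infty=\lim\theta_\ell$. We claim that
$$\kappa(\mathcal T_x)=1+\theta_{\ell(x)}. \tag{5}$$

In any template of $\mathcal T_x$, the active conditional entropies sum to $E(\xi)+H(\xi)-H(Z)$, where $E$ refers to the graph of $\to$.

Consider a path $v_1\to v_2\to\cdots$ from a start point. By induction, conditions 2–4 show that $v_{\pi(n)}\Rightarrow v_n$ and that $v_n$ has label $s_n$. So the path has at most $\ell(x)$ points. By condition 1, every component is a path or a subtree of a broom $F_\ell$ with $\ell\le\ell(x)$.

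Let $\Gamma$ be the component containing $\xi$. The quantity $E(\xi)$ is the average of its values conditioned on $\Gamma$. Lemma 15 therefore gives
$$E(\xi)\le H(Z\mid\Gamma)+\theta_{\ell(x)}H(\xi\mid\Gamma)\le H(Z)+\theta_{\ell(x)}H(\xi).$$
This is the upper bound in (5).

For the lower bound, take any finite $\ell\le\ell(x)$. List the $65$ leaves, followed by positions $1,\dots,\ell$, with their intended labels and links. Linked points have different labels. Between any two label classes, the links of each kind and direction form an order-preserving matching. Define $S_{cc'}$ or $R_{cc'}$ by merging the two classes with the matched points tied, and placing all other points above them in base order. The result is a member of $\mathcal T_x$ with graph $F_\ell$. This proves (5).

By Proposition 12, we can compute from $x$ a finite set $B_x$ with exponent $1+\theta_{\ell(x)}$, for a value of $r$ that does not depend on $x$. Fix an input $x_0$ on which the machine does not halt. By Lemma 15, $B_x$ and $B_{x_0}$ have the same exponent exactly when the machine does not halt on $x$. ∎

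## 6 Additional Observations

**No exponent lies strictly between 0 and 1.** For each $i$, consider the permutation formed by the $i$th copies of the letters in a word avoiding $B$. These permutations form a class closed under patterns. If for some $i$ the class contains every permutation, then there are at least $n!$ words. Otherwise each of the $r$ classes has at most exponential growth, by Marcus and Tardos (2004), and there are at most $r^{rn}$ ways to interleave them. So Theorem 2 gives every possible positive rational exponent.

**No recurrences.** By the Perron–Kreuser theorem, a sequence of size $(n!)^\alpha e^{O(n)}$ that satisfies a linear recurrence with polynomial coefficients has rational $\alpha$; see Mezzarobba and Salvy (2010). So the sequences in Theorem 1 satisfy no such recurrence.

**Open questions.** Does every finite set of patterns with infinitely many avoiders have an exponent? Can a single pattern have an irrational exponent? Does Theorem 3 hold for $r=2$?
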